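# A RANDOM SMOOTH SURROGATE OF A LIPSCHITZ FUNCTION, COMPUTABLE FROM $n+1$ FUNCTION VALUES PER QUERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be any $L$-Lipschitz function on $\mathbb R^n$ and let a number $T$ of queries be given. We construct a random $C^\infty$ function $g$ that is uniformly close to $f$ and whose gradient is everywhere close to the Goldstein subdifferential of $f$. With any prescribed probability below one, the value and all derivatives of $g$ at $T$ adaptively chosen points are computed exactly from at most $n+1$ values of $f$ per point. These values must be accurate to a number of bits polynomial in $n$, $T$ and the reciprocal tolerances. Hence every algorithm that uses a local oracle, and whose guarantee holds uniformly over smooth Lipschitz functions, has a derivative-free version with $n+1$ times as many calls and an arbitrarily small loss. We also show that $N>n$ values with $b\ge4\log_2N$ bits give one Goldstein subgradient with root mean square error $O(L\sqrt{n/(Nb)})$. For every $\alpha>0$ and $Nb\le c(\alpha)n^2$, this is optimal up to a factor $O(n^\alpha)$ among nonadaptive methods, and also among adaptive methods when $N=O(n)$ or $b$ is polylogarithmic in $n$.

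MSC(2020): Primary: 90C56; Secondary: 49J52, 90C26, 68Q25.

Keywords: Lipschitz function, mollifier subgradient, finite differences, Goldstein subdifferential, oracle complexity.

## 1. Introduction

Most methods for minimizing a Lipschitz function ask for an element of the Clarke generalized gradient at each trial point. When only function values are available, the known substitutes are of two kinds. The first kind treats a vector of $O(n)$ finite differences as a subgradient. This has been justified under extra assumptions, such as semismoothness [2], continuous differentiability on an open dense set [14], or convexity [18]. The second kind treats finite differences as unbiased but noisy estimates of the gradient of an averaged function [11, 17, 19, 22, 23]. This applies to all Lipschitz functions, but the algorithm has to tolerate the noise. If the noise is removed by averaging, the usual variance bound asks for order $n/\varepsilon^2$ values to reach error $\varepsilon L$.

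Mahdavi-Amiri and Yousefpour [20] single out the need for subgradients as a drawback shared by nonsmooth methods. They ask for an efficient approximation of the generalized gradient of an arbitrary function, and they propose mollifier subgradients [8]. Their theory uses exact gradients of smooth averaged functions. Their code uses a single Monte-Carlo sample, taken at a perturbed point while the averaging radius runs through a geometric sequence, and they report that the sample size hardly matters. At a fixed point, one sample need not be accurate. For $\max\{x_1,x_2\}$ at the origin it is uniform on the unit square, whatever the radius, while the generalized gradient is a diagonal of that square. Their paper thus suggests looking for a smoothing with two properties:

- Like an averaged function, it is one smooth function whose gradients are approximate generalized gradients of $f$.
- It can be evaluated exactly, wherever an algorithm asks, at the price of one finite difference gradient.

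We construct such a smoothing (Theorem 4.5). Let $f$ be $L$-Lipschitz on $\mathbb R^n$, with $L$ known, and fix $T\in\mathbb N$, $\rho>0$ and $\eta,\gamma\in(0,1)$. We define a random $C^\infty$ function $g$ such that, for all $x$,
$$|g(x)-f(x)|\le L\rho,\qquad \operatorname{dist}(\nabla g(x),\partial_\rho f(x))\le\eta L .$$
With probability at least $1-\gamma$, our algorithm gives a formula for $g$ near each of $T$ adaptively chosen points, using at most $n+1$ values of $f$ per point. The values need $O(n^7T^8\eta^{-2}\gamma^{-5})$ bits of accuracy. This is polynomial but far beyond floating point, so the result is one about complexity. The count $n+1$ cannot be lowered.

It follows that the drawback can be removed from all algorithms at once, provided that their guarantees need nothing beyond Lipschitz continuity (Corollary 4.6). Kornowski and Shamir [16] asked whether local information beyond first order is of any use for general Lipschitz functions. Up to the tolerances above, it can save at most a factor $n+1$, even over function values alone.

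We also determine, in the ranges stated below, how digits can replace samples. At a random point and a random scale, the mean of $m$ finite difference gradients computed from $b$-bit values has error $O(L/\sqrt{mb})$, once $b\ge4\log_2(mn+1)$ (Corollary 3.2). The constant does not depend on $n$. Theorem 5.4 gives a lower bound when the total number of bits is at most a small multiple of $n^2$. It matches up to an arbitrarily small power of $n$ for nonadaptive methods, and for adaptive methods at both ends of the trade-off. For accuracy $\varepsilon L$ with $\varepsilon=n^{-s}$ and fixed $0<s\le1/2$, this means that

- $n+1$ values with $O(\varepsilon^{-2})$ bits suffice, and any method with $O(n)$ values needs $\varepsilon^{-2+o(1)}$ bits, and
- any method with polylogarithmic precision needs $n^{1-o(1)}\varepsilon^{-2}$ values.

The closest earlier results concern convex functions. Lee, Sidford and Vempala [18] obtain an approximate subgradient from $2n$ values with logarithmic precision, by differencing at a random point. Our lower bound shows that this fails without convexity. Kerger, Molinaro, Jiang and Basu [13] prove a black-box transfer theorem for convex optimization, in which inexact first-order data are turned into exact data of a nearby function. We follow that plan. Their nearby function is built from the queries, whereas ours is independent of the random choices of the algorithm. This matters because deterministic algorithms need exponentially many queries to find Goldstein stationary points [6, 15]. The principle that a Lipschitz function is nearly affine at most places and scales goes back to Dorronsoro [7]; see [12] for its dependence on the dimension. Random perturbations that avoid bad points are used in [5].

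Section 2 reviews averaged functions and affine approximation. Section 3 analyzes a single sample. Section 4 constructs the surrogate and proves the transfer result. Section 5 proves the lower bound, and Section 6 concludes.

1.1. **Notations.** We write $|\cdot|$ for the Euclidean norm, $S_r(x)$ for the closed ball of radius $r$ about $x$, and $co$ for the convex hull. The Clarke generalized gradient [4] is $\partial f(x)$. The Goldstein subdifferential [10] is the compact convex set
$$\partial_\delta f(x)=co\bigcup_{y\in S_\delta(x)}\partial f(y).$$
A point $x$ is $(\delta,\varepsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$. For an $L$-Lipschitz $f$, *$b$-bit values at radius $\delta$* are the values of an arbitrary fixed Borel function $\hat f$ with $|\hat f-f|\le2^{-b}L\delta$. Algorithms use exact real arithmetic and may draw continuous random variables. Cubes have sides parallel to the axes. The letters $C$ and $c$ denote positive constants, which are absolute except in Section 5.

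## 2. Smooth and Affine Approximation

2.1. **Averaged functions.** Let $f_\nu(y)$ be the mean of $f$ over $S_\nu(y)$. Let $\bar f_\nu(y)$, the Steklov function, be its mean over the cube of side $\nu$ centered at $y$. For Lipschitz $f$, their gradients are the corresponding means of $\nabla f$. So they belong to $\partial_\delta f(x)$ whenever the ball or the cube lies in $S_\delta(x)$.

For a uniformly random orthonormal basis $U=(u_1,\dots,u_n)$, put
$$G_\nu(y,U)=\sum_{i=1}^n\frac{f(y+\nu u_i)-f(y)}{\nu}\,u_i .$$
Gupal's estimator $\lambda_\nu(y)$, which is the one used in [20], has the components
$$\lambda^i_\nu(y)=\frac{f(y+\nu\xi^i+\frac\nu2e_i)-f(y+\nu\xi^i-\frac\nu2e_i)}{\nu},$$
where $\xi^i$ is uniform on $\{\xi\in[-\frac12,\frac12]^n:\xi_i=0\}$.

**Theorem 2.1.** [9, 11, 23] *If $f$ is Lipschitz, then $\mathbb E\,G_\nu(y,U)=\nabla f_\nu(y)$ and $\mathbb E\,\lambda_\nu(y)=\nabla\bar f_\nu(y)$.*

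2.2. **Affine approximation on most scales.** Let $F$ be $L$-Lipschitz on a cube $Q$. Repeated reflection in the faces of $Q$ extends $F$ to a periodic $L$-Lipschitz function $F^\sharp=\sum_\omega c_\omega e^{i\langle\omega,\cdot\rangle}$. By Parseval's identity,
$$\sum_\omega|\omega|^2|c_\omega|^2\le L^2. \tag{2.1}$$
A function invariant under these reflections has the same mean over $Q$ as over a full period.

For a cube $q$ of side $r$, let $\beta_F(q)^2$ be the minimum, over affine functions $\ell$, of the mean of $(F-\ell)^2/r^2$ on $q$. We need the following form of Dorronsoro's inequality [7], and we prove it to keep track of the constant.

**Proposition 2.2.** *Let $F$ be $L$-Lipschitz on a cube $Q$ and let $y$ be uniform in $Q$. If $q_k$ is the dyadic subcube of generation $k$ containing $y$, then $\sum_{k\ge0}\mathbb E\,\beta_F(q_k)^2\le3L^2$.*

*Proof.* Let $r_k$ be the side of $q_k$, and let $F^{(k)}$ be the part of $F^\sharp$ with frequencies $|\omega|\le1/r_k$. The Poincaré inequality on a cube of side $r$ has constant $r/\pi$. Applied twice, it shows that on $q_k$ the mean square distance from $F^{(k)}$ to the affine functions is at most $(r_k/\pi)^4$ times the mean of $\sum_{i,j}(\partial_i\partial_jF^{(k)})^2$. Therefore
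$$\mathbb E\,\beta_F(q_k)^2\le2\sum_{r_k|\omega|>1}\frac{|c_\omega|^2}{r_k^2}+\frac2{\pi^4}\sum_{r_k|\omega|\le1}r_k^2|\omega|^4|c_\omega|^2 .$$
Summing the geometric series in $k$ and using (2.1) gives at most $\frac83(1+\pi^{-4})L^2\le3L^2$. □

## 3. Approximation of a Mollifier Subgradient by One Sample

The variance of one sample can be large at any given scale. We show that its integral over all scales is bounded.

**Theorem 3.1.** *Let $f$ be $L$-Lipschitz on a cube $Q$ of side $a$. Let $y$ be uniform in the concentric cube of side $(1-\frac1{2n})a$, and put $\nu_0=a/(4n)$. Then*
$$\int_0^{\nu_0}\mathbb E|G_\nu(y,U)-\nabla f_\nu(y)|^2\frac{d\nu}\nu\le4L^2,$$
$$\int_0^{\nu_0}\mathbb E|\lambda_\nu(y)-\nabla\bar f_\nu(y)|^2\frac{d\nu}\nu\le(2+\ln n)L^2 .$$

*Proof.* Only values on $Q$ are involved, so we may replace $f$ by $f^\sharp$. The smaller cube has at least half the volume of $Q$, and both variances are reflection invariant functions of $y$. At the cost of a factor 2, we may therefore average $y$ over a full period.

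By Theorem 2.1 and Parseval's identity, the averaged variance of $G_\nu$ is $\sum_\omega|c_\omega|^2m_\nu(\omega)$, where
$$m_\nu(\omega)=\frac{2n}{\nu^2}\big(1-\mathbb E\cos\langle\nu\omega,u\rangle\big)-|\omega|^2\big(\mathbb E\cos\langle\nu\omega,v\rangle\big)^2 .$$
Here $u$ is uniform on the unit sphere and $v$ is uniform in the unit ball. Put $t=\nu|\omega|/\sqrt n$. The first term is at most $|\omega|^2\min\{1,4/t^2\}$. Also $\mathbb E\cos\langle\nu\omega,v\rangle\ge1-t^2/2$, so its square is at least $1-t^2$. Hence
$$\int_0^\infty m_\nu(\omega)\frac{d\nu}\nu\le|\omega|^2\int_0^\infty\min\{t^2,1,4t^{-2}\}\frac{dt}t=(1+\ln2)|\omega|^2 .$$
The first bound now follows from (2.1).

For the second bound, put $s_j=\sin(\nu\omega_j/2)/(\nu\omega_j/2)$, so that $1-s_j^2\le\nu^2\omega_j^2/12$. The multiplier for the variance of $\lambda^i_\nu$ is
$$\omega_i^2s_i^2\Big(1-\prod_{j\ne i}s_j^2\Big)\le\omega_i^2\min\Big\{\frac{\nu^2|\omega|^2}4,\ 1,\ \frac4{\nu^2\omega_i^2}\Big\}.$$
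The integral of the right side against $d\nu/\nu$ is $\omega_i^2(1+\ln(|\omega|/|\omega_i|))$. The probability vector $(\omega_i^2/|\omega|^2)_i$ has entropy at most $\ln n$. So the sum over $i$ is at most $(1+\frac12\ln n)|\omega|^2$, and (2.1) applies again. □

The second bound offers a reason for the observation in [20], although the perturbations used there are not uniform. The first bound gives the following estimator.

**Corollary 3.2.** *Let $f$ be $L$-Lipschitz on $\mathbb R^n$, let $m\in\mathbb N$, and let $b\ge4\log_2(mn+1)$. From $mn+1$ nonadaptively chosen $b$-bit values at radius $\delta$, one can compute a random vector $u$ with*
$$\big(\mathbb E\operatorname{dist}(u,\partial_\delta f(x))^2\big)^{1/2}\le\frac{13L}{\sqrt{mb}} .$$

*Proof.* Apply Theorem 3.1 to the cube of side $\delta/\sqrt n$ centered at $x$. Take $\nu=2^{-s}\nu_0$, with $s$ uniform in $[0,b/4]$. Let $u$ be the mean of $G_\nu(y,U)$ over $m$ independent bases, computed with $\hat f$. With exact values, its mean square distance from $\nabla f_\nu(y)\in\partial_\delta f(x)$ would be at most $16L^2/(mb\ln2)\le25L^2/(mb)$. The errors in the values change $u$ by at most
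$$2\sqrt n\,2^{-b}L\delta/\nu\le8n^2L\,2^{-3b/4}\le8L/\sqrt{mb},$$
because $n^2\sqrt m\le2^{b/2}$, and $\sqrt b\le2^{b/4}$ for $b\ge4$. □

## 4. Surrogate Algorithm

Corollary 3.2 is not enough to run an arbitrary algorithm. The algorithm expects exact data of one fixed function, and it may steer its queries toward the places where finite differences fail. Our surrogate therefore has two layers. We make $f$ affine on large parts of a sparse random family of dyadic cubes. We then compose with a random map close to the identity, which randomizes each query on a scale proportional to its distance from the earlier ones.

Fix $T\in\mathbb N$, $\rho>0$ and $\eta,\gamma\in(0,1)$. After rescaling the variable and the function, we assume $L=1$ and $\rho=3\sqrt n$. Put $r_k=2^{-k}$. The parameters are listed in Table 1, where $c_0\in(0,1)$ is a sufficiently small absolute constant.

TABLE 1. The parameters of the surrogate

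| Parameter | Role |
|---|---|
| $\theta=\gamma/(20nT)$ | relative width of a cutoff |
| $\eta_0=\eta/(4T)$ | tolerance for a slope |
| $\sigma=\theta\eta_0$ | relative size of a correction |
| $p=c_0\theta^2\sigma^2/n^2$ | probability that a cell is active |
| $J=\lceil1/(p\theta)\rceil$ | bound on the wait for an active cell |
| $K=3TJ$ | last level of cells |
| $\kappa=c_0\eta/(n^3K)$ | amplitude of the deformation |
| $\mu=\theta\kappa/(32n^2K)$ | margin factor |
| $D=\lceil\log_2(8\sqrt n/(\sigma\kappa\mu^T))\rceil$ | number of buffer levels |
| $\tau=\sigma r_K/(20n)$ | allowed error in a value |

Each of $n$, $T$, $1/\eta$, $1/\theta$, $1/\sigma$ and $1/c_0$ is at most $1/p$. Hence $D\le CT\ln(1/p)$, with $C$ independent of $c_0$, and $pD\le CT\sqrt p\le C\sqrt{c_0}\,\theta$. For small $c_0$ we therefore have
$$pD\le\theta,\qquad D\le J. \tag{4.1}$$
We assume $|\hat f-f|\le\tau$. This requires $K+O(\log(n/\sigma))=O(n^7T^8\eta^{-2}\gamma^{-5})$ bits.

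4.1. **Constructing the surrogate.** The construction uses countably many independent random variables, which we call *marks*.

*The deformation.* For $0\le k\le2K$, the *boxes* of level $k$ are the open cubes
$$r_k\Big(z+\tfrac j{n+1}(1,\dots,1)+(0,1)^n\Big),\qquad z\in\mathbb Z^n,\quad0\le j\le n.$$
Every point lies in a box of level $k$ at distance at least $r_k/(2n+2)$ from its boundary, since each coordinate excludes at most one $j$. This is the shifting device of [3]. For a box $P$ of side $r_P$, take a $C^\infty$ product cutoff $\phi_P$ with values in $[0,1]$ and compact support in $P$. We choose it equal to 1 at the points of $P$ whose distance from the boundary is at least $r_P/(2n+2)$, and with $|\nabla\phi_P|\le Cn^{3/2}/r_P$. The mark $\xi_P$ of $P$ is uniform in $[0,1]^n$. Define
$$\Phi(x)=x+\kappa\sum_Pr_P\,\phi_P(x)\,\xi_P .$$
Near $x$, only the boxes containing $x$ contribute, and there are at most $(2K+1)(n+1)$ of them. For small $c_0$, it follows that
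$$|\Phi(x)-x|\le1,\qquad\|\Phi'(x)-I\|\le\frac\eta4,\qquad\tfrac12|x-x'|\le|\Phi(x)-\Phi(x')|\le2|x-x'|. \tag{4.2}$$

*The corrections.* For $0\le k\le K$, the *cells* of level $k$ are the half-open dyadic cubes of side $r_k$. Each cell $q$ has two marks. It is *active* with probability $p$, and it carries a uniform point $z_q\in q$. Its *stencil* consists of $z_q$ and the $n$ points $z_q\pm\frac{r_k}2e_i$, with the signs chosen so that they lie in $q$. Each stencil point is uniform in $q$. For $w\in q$ and Lipschitz $F$, put
$$\chi_q(w)=\min\Big\{1,\frac{\operatorname{dist}(w,\mathbb R^n\setminus q)}{\theta r_k}\Big\},\qquad m_q(F)=\frac{\int_q\chi_q\nabla F}{\int_q\chi_q}.$$
Thus $m_q(F)$ is the gradient of an averaged function of $F$.

We define $F_k$ and $\hat F_k$ recursively, starting from $F_{-1}=f$ and $\hat F_{-1}=\hat f$. For a cell $q$ of level $k$, let $\ell_q$ be the affine function that interpolates $\hat F_{k-1}$ on the stencil. Call $q$ *accepted* if it is active, fewer than $T$ active cells properly contain it, and $|\nabla\ell_q-m_q(F_{k-1})|\le\eta_0$. Put
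$$R_q(w,s)=s+\chi_q(w)\,[\ell_q(w)-s]_{\sigma r_k},$$
where $[\,\cdot\,]_a$ denotes truncation to $[-a,a]$. On an accepted cell, set
$$F_k(w)=R_q(w,F_{k-1}(w)),\qquad\hat F_k(w)=R_q(w,\hat F_{k-1}(w)).$$
On the other cells, leave both functions unchanged. The restrictions of $F_k$ and $\hat F_k$ to $q$ depend only on the marks of the cells containing $q$.

Finally, let $\psi$ be an even $C^\infty$ mollifier supported in the ball of radius $\mu^Tr_K/2$, and define
$$g=(F_K*\psi)\circ\Phi .$$

**Proposition 4.1.** *For all values of the marks, each $F_k$ is $\frac32$-Lipschitz and $|\hat F_k-F_k|\le\tau$. Moreover, $g$ is $C^\infty$, $|g-f|\le\rho$, and $\operatorname{dist}(\nabla g(x),\partial_\rho f(x))\le\eta$ for all $x$.*

*Proof.* The map $s\mapsto R_q(w,s)$ is 1-Lipschitz, which gives $|\hat F_k-F_k|\le\tau$. The corrections are Lipschitz and vanish on the boundaries of the cells, so $F_k$ is locally Lipschitz.

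Fix a cell of level 0, and let $\Gamma$ be the closed convex hull of the gradients of $f$ on it. Let $q$ be a subcell of level $k$ that lies in exactly $j$ accepted cells, counting itself. We claim that $\nabla F_k\in\Gamma+2j\eta_0S_1(0)$ almost everywhere on $q$. By induction, it suffices to treat an accepted $q$. Then $\nabla F_{k-1}$ on $q$, and hence $m_q(F_{k-1})$, lie in $\Gamma+(2j-2)\eta_0S_1(0)$. So $\nabla\ell_q\in\Gamma+(2j-1)\eta_0S_1(0)$. Almost everywhere, $\nabla F_k$ is a convex combination of $\nabla F_{k-1}$ and $\nabla\ell_q$, plus the term $[\ell_q-F_{k-1}]_{\sigma r_k}\nabla\chi_q$. This term has norm at most $\sigma/\theta=\eta_0$, and the claim follows.

Since $j\le T$, the gradient $\nabla F_k(w)$ is within $\eta/2$ of $\partial_{\sqrt n}f(w)$ for almost every $w$. In particular, $F_k$ is $\frac32$-Lipschitz. Hence $\nabla(F_K*\psi)(\Phi(x))$ is within $\eta/2$ of $\partial_{\sqrt n+2}f(x)\subseteq\partial_\rho f(x)$. By (4.2), multiplication by the transpose of $\Phi'(x)$ changes it by at most $3\eta/8$. Lastly, $|F_K-f|\le2\sigma$, so $|g-f|\le2\sigma+2\le\rho$. □

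An algorithm cannot check acceptance, because it does not know $m_q$. The next proposition will make the check unnecessary.

**Proposition 4.2.** *Let $q$ be a cell of side $r$, let $F$ be a fixed Lipschitz function, and let $\hat F$ be a fixed Borel function with $|\hat F-F|\le\tau$. Let $\ell$ be the affine interpolant of $\hat F$ on the stencil of $q$, and let $y$ be uniform in $q$ and independent of $z_q$. Then the inequalities*
$$|\ell(y)-F(y)|\le\sigma r/2,\qquad|\nabla\ell-m_q(F)|\le\eta_0 \tag{4.3}$$
*both hold, except with probability at most $Cn^2\beta_F(q)^2/\sigma^2$.*

*Proof.* Write $\beta=\beta_F(q)$. Let $\ell^*$ attain the minimum defining $\beta$, put $e=F-\ell^*$, and let $\ell^\circ$ interpolate $F$ on the stencil. At $y$ and at each stencil point, $e$ has root mean square $\beta r$. So $\nabla\ell^\circ-\nabla\ell^*$ has root mean square at most $4\sqrt n\beta$. It follows that
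$$\ell^\circ(y)-F(y)=e(z_q)-e(y)+\langle\nabla\ell^\circ-\nabla\ell^*,y-z_q\rangle$$
has root mean square at most $6n\beta r$. The mean of $\chi_q$ is at least $1-2n\theta\ge\frac12$, so integration by parts gives
$$|m_q(F)-\nabla\ell^*|=\Big|\int_qe\nabla\chi_q\Big|\Big/\int_q\chi_q\le2\beta/\theta .$$
Passing from $\ell^\circ$ to $\ell$ changes the gradient by at most $4\sqrt n\tau/r\le\eta_0/2$. It changes the value at $y$ by at most $(1+4n)\tau\le\sigma r/4$. Chebyshev's inequality and $\sigma=\theta\eta_0$ finish the proof. □

4.2. **The algorithm and its correctness.** A mark is drawn when it is first read, and it is then stored.

**Algorithm 1: Surrogate Oracle Algorithm (SOA).**

**Step 0:** (Initialization) Let $\mathcal A$ and $\mathcal T$ be empty lists of pairs, each made of a cell and an affine function. Perform the following steps for $t=1,\dots,T$.

**Step 1:** (Locate the query) Receive $x_t$ and read the marks of the boxes containing it. Let $\Phi_t$ be the identity plus the terms of $\Phi$ that belong to these boxes, and put $y_t=\Phi_t(x_t)=\Phi(x_t)$. Read the marks of the cells $q_0\supset\dots\supset q_K$ containing $y_t$.

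**Step 2:** (Reuse) **If** $y_t\in q'$ for some $(q',\ell)\in\mathcal T$, **then** return $g_t=\ell\circ\Phi_t$ and pass to the next $t$.

**Step 3:** (Choose a cell) Let $k_0$ be the first level at which $q_{k_0}$ contains none of $y_1,\dots,y_{t-1}$. Let $k^*\ge k_0$ be the first level at which $q_{k^*}$ is active. **If** these levels do not exist or $k^*+D>K$, **then** return $g_t=0$ and pass to the next $t$.

**Step 4:** (Interpolate) Evaluate $\hat f$ on the stencil of $q_{k^*}$. To each value apply the maps $R_q$ of the cells $q\supseteq q_{k^*}$ listed in $\mathcal A$, from the largest cell to the smallest, with their stored affine functions. Let $\ell$ be the affine interpolant of the results. Add $(q_{k^*},\ell)$ to $\mathcal A$ and $(q_{k^*+D},\ell)$ to $\mathcal T$. Return $g_t=\ell\circ\Phi_t$.

Each query costs at most $n+1$ values, together with polynomially many arithmetic operations and evaluations of the cutoffs.

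The user who chooses the queries may be randomized, independently of the marks. Let $\mathcal F_t$ be generated by all the user's random choices and the marks read during the first $t$ queries. We assume only that $x_t$ is $\mathcal F_{t-1}$-measurable. Which mark is read next is always determined by what has already been revealed. Hence, given $\mathcal F_{t-1}$, the unread marks are independent and have their original laws. Put
$$d_t=\min\{1,|x_t-x_1|,\dots,|x_t-x_{t-1}|\}.$$

**Proposition 4.3.** *Condition on $\mathcal F_{t-1}$, and let $\mu^Tr_K/4\le d\le d_t$. There are an unread box $P$ and a number $a\in[\kappa d/(2\sqrt n),\,d]$ such that, given also the marks of all other boxes, $y_t$ is uniform in a cube of side $a$.*

*Proof.* Let $k$ be the first level with $\sqrt n\,r_k<d$. Then $r_k\ge d/(2\sqrt n)\ge2^{-D-K}$, so $k\le2K$. Choose a box $P$ of level $k$ with $\phi_P(x_t)=1$. Its diameter is less than $d_t$, so it contains no earlier query and its mark is unread. Take $a=\kappa r_k$. □

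Let $M_t$ be the following event: for all $j\le t$ and $k\le K$, the distance from $y_j$ to the boundary of its cell of level $k$ is at least $\mu^jr_k$.

**Proposition 4.4.** $\mathbb P(M_{t-1}\setminus M_t)\le\theta$ *for $1\le t\le T$.*

*Proof.* Condition on $\mathcal F_{t-1}$ and assume $M_{t-1}$. Fix $k$ and put $d=\mu^{t-1}r_k/4$. If $d_t<d$, then $y_t$ is within $\mu^{t-1}r_k/2$ of an earlier $y_j$ by (4.2), and the required margin holds. Otherwise Proposition 4.3 applies. The probability that some coordinate of $y_t$ is within $\mu^tr_k$ of $r_k\mathbb Z$ is then at most $2n\mu^tr_k/a\le16n^{3/2}\mu/\kappa$. Summing over the $K+1$ levels gives at most $\theta$. □

We now state the main result in the original units.

**Theorem 4.5.** *Let $T\in\mathbb N$, $L,\rho>0$ and $\eta,\gamma\in(0,1)$. There is $b=O(n^7T^8\eta^{-2}\gamma^{-5})$ with the following property. For every $L$-Lipschitz $f:\mathbb R^n\to\mathbb R$, given by $b$-bit values at radius $\rho$, the random $C^\infty$ function $g$ always satisfies*
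$$|g(x)-f(x)|\le L\rho,\qquad\operatorname{dist}(\nabla g(x),\partial_\rho f(x))\le\eta L\qquad(x\in\mathbb R^n). \tag{4.4}$$
*For every adaptive choice of $x_1,\dots,x_T$, SOA uses at most $n+1$ values per query. With probability at least $1-\gamma$, each answer $g_t$ equals $g$ on a neighborhood of $x_t$.*

*Proof.* Proposition 4.1 gives (4.4). Let $E_t$ be the event that $M_t$ holds, no query so far has ended in Step 3, and the following statements hold after query $t$:

(a) For each $(q,\ell)\in\mathcal A$, the cell $q$ is accepted and $\ell=\ell_q$.

(b) For each $(q',\ell)\in\mathcal T$, the level $k$ of $q'$ is at most $3tJ$, and $F_k=\hat F_k=\ell$ on $q'$. Moreover, every active cell containing $q'$ is listed in $\mathcal A$.

On $E_t$, each of $y_1,\dots,y_t$ lies in a cell of $\mathcal T$. The event $E_t$ belongs to $\mathcal F_t$, and $E_0$ always holds.

Suppose that $E_T$ holds. On a cell $q'$ as in (b), all later interpolants equal $\ell$ and all later corrections vanish. So $F_K=\ell$ on $q'$. By $M_T$ and the evenness of $\psi$, we have $F_K*\psi=\ell$ near each $y_t\in q'$. Thus all the answers are correct. It remains to prove that
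$$\mathbb P(E_{t-1}\setminus E_t)\le11n\theta\le\gamma/T. \tag{4.5}$$

Condition on $\mathcal F_{t-1}$, assume $E_{t-1}$, and put $\bar k=3(t-1)J$. If Step 2 answers the query, then only $M_t$ can fail. This is the case whenever $d_t<\mu^Tr_{\bar k}/2$, for then $y_t$ shares its cell of level $\bar k$ with an earlier $y_j$. So assume $d_t\ge\mu^Tr_{\bar k}/2$.

Apply Proposition 4.3 with $d=d_t$, and condition on the marks of the other boxes. Then $y_t$ is uniform in a cube $Y$ of side $a$. Let $k_1$ be the first level with $r_{k_1}\le\theta a$. Since $r_{k_1}>\theta\kappa d_t/(4\sqrt n)$, the definition of $D$ shows that, for any $k$,
$$d_t\ge\mu^Tr_k/2\quad\Longrightarrow\quad k_1\le k+D. \tag{4.6}$$
In particular, $k_1+J+D\le3tJ\le K$ by (4.1). The cell $q_{k_1}$ has diameter less than $d_t/2$, so it contains no earlier $y_j$. Thus $k_0$ exists and $k_0\le k_1$.

*The exceptional events.* Let $k'$ be the first level $k\ge k_1$ at which $q_k$ is active. Put $F=F_{k_1-1}$ and $\hat F=\hat F_{k_1-1}$. We exclude the following events.

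1. One of $q_{k_0},\dots,q_{k_0+D-1}$ is active.
2. The cell $q_{k_1}$ is not contained in $Y$.
3. The level $k'$ does not exist, or $k'\ge k_1+J$.
4. One of $q_{k'+1},\dots,q_{k'+D}$ is active.
5. The point $y_t$ is within $2\theta r_{k'}$ of the boundary of $q_{k'}$.
6. One of the inequalities (4.3) fails for $q_{k'}$, $F$, $\hat F$ and $y_t$.

The cells in event 1 were unread before query $t$, so this event has probability at most $pD\le\theta$. Event 2 has probability at most $2n\theta$.

Outside event 2, condition further on the cell $q_{k_1}=Q$ and on the marks of all cells of levels less than $k_1$. Now $F$ and $\hat F$ are fixed, $y_t$ is uniform in $Q$, and the marks of $Q$ and its subcells have their original laws. The activity indicators of $q_{k_1},q_{k_1+1},\dots$ are independent of each other, of $y_t$, and of all the stencils. Hence events 3, 4 and 5 have probabilities at most $(1-p)^J\le\theta$, $pD\le\theta$ and $4n\theta$, respectively. Also $\mathbb P(k'=k)\le p$ for each $k$. By this independence and Propositions 4.2 and 2.2, event 6 has probability at most
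$$p\sum_{k=k_1}^K\frac{Cn^2}{\sigma^2}\,\mathbb E\,\beta_F(q_k)^2\le\frac{Cpn^2}{\sigma^2}\le\theta .$$
Together with Proposition 4.4, these bounds sum to $(5+6n)\theta\le11n\theta$.

*The remaining case.* Assume that $M_t$ holds, that none of the six events occurs, and that Step 2 does not apply. No earlier $y_j$ lies in $q_{k_0}$. So $M_{t-1}$ and (4.2) give $d_t\ge\mu^Tr_{k_0}/2$, and (4.6) gives $k_1\le k_0+D$. As event 1 does not occur, $k^*=k'$. As event 3 does not occur, $k^*+D\le3tJ$, and Step 4 is performed.

We claim that every active cell properly containing $q_{k^*}$ is already in $\mathcal A$. Such a cell has level less than $k_0$, so it contains an earlier $y_j$. This $y_j$ lies in a cell $q'$ of $\mathcal T$, and $y_t\notin q'$. Dyadic cubes that meet are nested, so the active cell contains $q'$. The claim follows from (b).

By the claim and (a), Step 4 computes the values of $\hat F_{k^*-1}$ on the stencil, so $\ell=\ell_{q_{k^*}}$. Also, at most $t-1<T$ active cells properly contain $q_{k^*}$. On $q_{k^*}$ we have $F_{k^*-1}=F$ and $\hat F_{k^*-1}=\hat F$. So the second inequality in (4.3) shows that $q_{k^*}$ is accepted. This proves (a).

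Put $r=r_{k^*}$. The cell $q_{k^*+D}$ has diameter at most $\sigma r/8$. Since event 5 does not occur, $\chi_{q_{k^*}}=1$ on it. We have $|\nabla\ell|\le2$, so the first inequality in (4.3) gives, on this cell,
$$|\ell-F|\le\frac{\sigma r}2+\frac72\cdot\frac{\sigma r}8=\frac{15}{16}\sigma r,\qquad|\ell-\hat F|\le\frac{15}{16}\sigma r+\tau\le\sigma r .$$
The truncation has no effect there, and so $F_{k^*}=\hat F_{k^*}=\ell$ on $q_{k^*+D}$. Since event 4 does not occur, (b) holds for the new pair. This proves (4.5). □

An oracle is *local* if its answer at $x$ is the same for any two functions that agree near $x$ [16]. Examples are the oracles that return the value with the gradient, with the whole Clarke generalized gradient, or with all derivatives.

**Corollary 4.6.** *Let $\mathsf A$ be a randomized algorithm that makes at most $T$ calls to a local oracle. Under the assumptions of Theorem 4.5, there is an algorithm using at most $(n+1)T$ values of $\hat f$ whose output equals, with probability at least $1-\gamma$, the output of $\mathsf A$ on $g$. Here $g$ satisfies (4.4) and is independent of the random choices of $\mathsf A$.*

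*In particular, suppose that $\mathsf A$ finds, with probability at least $p_0$, a $(\delta,\varepsilon)$-stationary point of every $C^\infty$ function that is $(1+\eta)L$-Lipschitz and whose value at $x_0$ is within $\Delta+2L\rho$ of its infimum. If $f(x_0)-\inf f\le\Delta$, then the new algorithm finds a $(\delta+\rho,\varepsilon+\eta L)$-stationary point of $f$ with probability at least $p_0-\gamma$.*

*Proof.* Answer the call at $x_t$ by applying the oracle to $g_t$. On the event of Theorem 4.5, locality and induction on $t$ show that this run coincides with the run of $\mathsf A$ on $g$. For the second part, (4.4) places $g$ in the stated class, and the guarantee of $\mathsf A$ applies conditionally on the marks. Also, (4.4) and convexity give $\partial_\delta g(x)\subseteq\partial_{\delta+\rho}f(x)+\eta LS_1(0)$. □

For example, let $\varepsilon<L$ and $\Delta\ge\delta\varepsilon$. The cutting plane method of [5, Theorem 3.2] finds a $(\delta,\varepsilon)$-stationary point with $\tilde O(nL\Delta/(\delta\varepsilon^2))$ evaluations of the function and its gradient, where $\tilde O$ hides logarithms. Taking $\rho=\min\{\delta/2,\Delta/L\}$ and $\eta=\varepsilon/(2L)$, we obtain a derivative-free method with $\tilde O(n^2L\Delta/(\delta\varepsilon^2))$ sufficiently accurate values. This is below the bound $O(nL^2\Delta/(\delta\varepsilon^3))$ of [17] when $L/\varepsilon$ is much larger than $n$.

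**Note.** The evaluation points of SOA depend only on the queries and the marks. With common marks, the same $n+1$ points therefore serve $m$ functions at once, such as an objective and its constraints, with failure probability at most $m\gamma$. On the other hand, $g$ need not inherit convexity or other structure from $f$, and its second derivatives can be exponentially large.

**Note.** The count $n+1$ is optimal. Take $T=L=1$, $x_1=0$ and $f(x)=a_0+\langle a,x\rangle$, where $10\sqrt n\,(a_0,a)$ is a standard Gaussian vector. With probability at least $0.99$, $f$ is 1-Lipschitz, and then (4.4) puts $(g(0),\nabla g(0))$ within $\rho+\eta$ of $(a_0,a)$. After $n$ exact, adaptively chosen values, $(a_0,a)$ still has a Gaussian component of variance $1/(100n)$ in some direction. So $n$ values cannot suffice for small $\rho$, $\eta$ and $\gamma$.

## 5. A Lower Bound on Samples and Precision

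We now show that the high precision in Sections 3 and 4 cannot be replaced by polylogarithmic precision. The hard instance is an unknown linear function plus a function of hidden coordinates that oscillates on all scales. The symbols of Table 1 are no longer reserved. Fix $\alpha>0$ and put $d=\lceil12/\alpha\rceil$. In this section, constants depend only on $\alpha$.

5.1. **A multiscale function.** Let $\Omega=[-2,2]^d$ and let $B\ge2$ be an integer. For $v\in r_k\mathbb Z^d\cap\Omega$, let $\varphi_{k,v}$ be the multilinear hat function at the node $v$ of the grid of mesh $r_k=2^{-k}$. For a vector $Z=(Z_{k,v})$, put
$$h_Z=\sum_{k=0}^Br_k\sum_vZ_{k,v}\varphi_{k,v},\qquad M_Z(y)=\sup_{y'\in\Omega\setminus\{y\}}\frac{|h_Z(y')-h_Z(y)|}{|y'-y|}.$$
For fixed $y\in\Omega$, the quantity $M_Z(y)$ is a seminorm in $Z$.

**Proposition 5.1.** *We have $M_Z(y)\le C\sqrt B|Z|$. If $Z$ is standard Gaussian, then $\mathbb EM_Z(y)^2\le CB\ln B$ for each $y$, and $\mathbb E\sup_yM_Z(y)^2\le CB^2$.*

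*Proof.* Level $k$ has Lipschitz constant at most $C\max_v|Z_{k,v}|$, so the first bound follows from the Cauchy–Schwarz inequality.

Let $h^j$ be the sum of the levels up to $j$. It is multilinear on each grid cube of side $r_j$, so its gradient there is bounded by $\sqrt d$ times the largest absolute slope along an edge. By the first bound, each such slope is a centered Gaussian of variance at most $CB$. The finest grid has at most $C2^{dB}$ edges, which gives the last bound.

For the middle bound, let $r_{j+1}<|y'-y|\le r_j$. We use $j=0$ also for larger distances and $j=B$ for smaller ones. The difference quotient of $h^j$ is controlled by the $O(1)$ edge slopes within $Cr_j$ of $y$. Over all $j$ there are $O(B)$ such slopes, so their maximum has second moment at most $CB\ln B$. The difference quotient of $h_Z-h^j$ is at most $C\sum_{k>j}2^{j-k}\max_v|Z_{k,v}|$, where $v$ runs over the at most $C2^{d(k-j)}$ nodes within $Cr_j$ of $y$. This has second moment at most $C$, so its maximum over $j$ has second moment at most $CB$. □

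The next proposition interpolates Lipschitz data at a cost that does not grow with $B$.

**Proposition 5.2.** *Let $y_0,\dots,y_N\in\Omega$, with $N\ge1$. Let $v_0=0,v_1,\dots,v_N$ be real numbers with $|v_j-v_l|\le\lambda|y_j-y_l|$. Then there is $Z$ with $|Z|^2\le CN\lambda^2$ and $|h_Z(y_j)-h_Z(y_0)-v_j|\le C\lambda r_B$ for all $j$.*

*Proof.* We may assume $\lambda=1$. Put $Y=\{y_0,\dots,y_N\}$ and
$$\psi(y)=\tfrac12\min_j(v_j+2|y-y_j|)+\tfrac12\max_j(v_j-2|y-y_j|).$$
This function is 2-Lipschitz, and $\psi(y_j)=v_j$. Let $y_l$ be a point of $Y$ nearest to $y$, at distance $r$. An index $j$ attaining either extremum satisfies $2|y-y_j|\le|y_j-y_l|+2r$, and hence $|y-y_j|\le3r$. It follows that
$$|\psi(y)-v_l|\le2\operatorname{diam}(Y\cap S_{3r}(y)). \tag{5.1}$$

Let $I_k$ denote multilinear interpolation with mesh $r_k$, and put $I_{-1}=0$. Set $Z_{k,v}=(\psi-I_{k-1}\psi)(v)/r_k$ if $\varphi_{k,v}$ is nonzero somewhere on $Y$, and $Z_{k,v}=0$ otherwise. Since $I_kI_{k-1}=I_{k-1}$, we have $h_Z=I_B\psi$ on $Y$. This gives the error bound.

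Level 0 contributes $O(1)$ to $|Z|^2$. For $k\ge1$, the interpolation reproduces constants, so (5.1) gives
$$|Z_{k,v}|\le C\operatorname{diam}(Y\cap S_{Cr_k}(v))/r_k\le C.$$
Take a minimum spanning tree of $Y$. The tree path from $y$ to $y'$ has no edge longer than $|y-y'|$. Follow this path until it first reaches distance at least $|y-y'|$ from $y$. This shows that the diameter above is at most the total length of the tree edges contained in $S_{C'r_k}(v)$, for a larger constant $C'$. An edge of length $e$ is counted only at levels with $r_k\ge e/(2C')$, and for $O(1)$ nodes at each level. Its total contribution to $\sum|Z_{k,v}|$ is therefore $O(1)$. There are at most $N$ edges and the coefficients are bounded, so $|Z|^2\le CN$. □

5.2. **Hidden coordinates and the lower bound.** Let $N$ and $b$ be integers with
$$N>n,\qquad b\ge\log_2N,\qquad Nb\le cn^2, \tag{5.2}$$
where $c$ is small. Then $n\ge1/c$ is large, $b\le n$ and $N+1\le n^2$. Put $t=n^{-\alpha/2}$ and $R=\lfloor n/(4d)\rfloor$. Let $W_1,\dots,W_R$ be $d\times n$ matrices whose entries are independent centered Gaussians of variance $1/n$, and let $W$ be the $Rd\times n$ matrix obtained by stacking them. We first show that an algorithm can find only a few directions on which these matrices are small.

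**Proposition 5.3.** *Let $\mathcal D$ be a fixed family of at most $2^{N(b+4)}$ sequences $(x_0,\dots,x_N)$ in $\mathbb R^n$. With probability at least $3/4$, every sequence in $\mathcal D$ admits orthogonal projections $P_1,\dots,P_R$ such that*
$$\sum_i\dim\ker P_i\le\frac{Rn}8,\qquad|W_i(x_j-x_l)|\ge\frac t{\sqrt n}|P_i(x_j-x_l)|\quad\text{for all }i,j,l. \tag{5.3}$$

*Proof.* Fix a sequence. For each $i$ in turn, start with $V=\{0\}$. While some difference $z=x_j-x_l$ satisfies $|W_iz|<t\operatorname{dist}(z,V)/\sqrt n$, replace $V$ by $V+\mathbb Rz$. Let $P_i$ be the projection onto the final $V^\perp$. The second condition in (5.3) then holds.

Put $m=N(b+4)+2$, which is at most $Rn/8$ when $c$ is small. There are at most $n^{5m}$ lists of triples $(i,j,l)$ that could describe the first $m$ enlargements. Fix such a list. At each step, the image under $W_i$ of the component of $z$ orthogonal to $V$ is a Gaussian vector independent of the earlier steps. Its density bound shows that the step's inequality has conditional probability at most $t^d\le n^{-6}$. So $m$ enlargements occur with probability at most $n^{-m}\le2^{-m}$. A union bound over $\mathcal D$ finishes the proof. □

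**Theorem 5.4.** *For every $\alpha>0$ there is $c>0$ such that the following holds under (5.2). Let a randomized algorithm request $N$ values, with $b$ bits at radius $\delta$, and return a vector $u$. Put $\omega=1$ if its requests are nonadaptive, and $\omega=\min\{N/n,b\}$ otherwise. Then there are an $L$-Lipschitz $f:\mathbb R^n\to\mathbb R$ and $b$-bit values $\hat f$ for which, with probability at least $1/30$,*
$$\operatorname{dist}(u,\partial_\delta f(0))\ge c\,n^{-\alpha}L\sqrt{\frac n{Nb\,\omega}} .$$

*Proof.* Rescale so that $L=1$ and $\delta=\frac12$. The allowed error in a value is then $\tau=2^{-b-1}$. We construct a random instance whose law does not depend on the algorithm's random choices. By averaging, it suffices to treat deterministic algorithms. We use standard Gaussian estimates from [24].

Let $\Pi$ be the projection onto $S_1(0)$, and let $X\subset S_1(0)$ be a finite $\tau/4$-net. A request $x$ will be answered through a point $\bar x\in X$ nearest to $\Pi x$, by a multiple of $\tau/2$ in $[-1,1]$. There are at most $2^{b+4}$ such answers. So the sequence formed by $x_0=0$ and the net points $x_1,\dots,x_N$ of the requests belongs to a fixed family $\mathcal D$ as in Proposition 5.3. We have $\mathbb E\|W\|\le3/2$, so by concentration $\|W\|\le2$ with probability at least $3/4$. With probability at least $1/2$, both this bound and the conclusion of Proposition 5.3 hold. Fix such a $W$. (If $\|W\|>2$, the instance is $f=\hat f=0$.)

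*A Gaussian experiment.* Put $\sigma=\tau/(100N)$ and $B=\lceil\log_2(1/\sigma)\rceil\le Cb$. Put $\Lambda=C_1\sqrt{b\,\omega\ln n}$, with $C_1$ a large constant. Let
$$\zeta=(a,Z^1,\dots,Z^R,(e_x)_{x\in X})$$
be a standard Gaussian vector with $a\in\mathbb R^n$, and write $a'=a/(40\sqrt n)$. For $y=(y_1,\dots,y_R)\in\Omega^R$, define
$$H(y)=\frac1{4\Lambda\sqrt R}\sum_i\big(h_{Z^i}(y_i)-h_{Z^i}(0)\big),\qquad M(y;\zeta)^2=\frac1R\sum_iM_{Z^i}(y_i)^2 .$$
In the experiment, the request $x$ is answered by the number
$$O(\bar x)=\langle a',\bar x\rangle+H(W\bar x)+\sigma e_{\bar x},$$
truncated to $[-1,1]$ and rounded to the nearest multiple of $\tau/2$.

The numbers $O(x_1),\dots,O(x_N)$ are adaptively chosen linear functionals of $\zeta$. We call them the transcript. Let $\mathcal N$ be the common null space of these functionals, and let $P$ be the projection onto $\mathcal N^\perp$. Condition on the functionals one at a time. This shows that $\mathbb E|P\zeta|^2\le N$ and that, given the transcript, $P\zeta$ is known while $(I-P)\zeta$ is standard Gaussian on $\mathcal N$.

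*A Lipschitz function with the same answers.* We use Lipschitz truncation, as in [1]. Let $G=\{y\in\Omega^R:M(y;\zeta)\le\Lambda\}$. By the Cauchy–Schwarz inequality, $H$ is $\frac14$-Lipschitz on $G\cup\{0\}$. Let $\tilde H$ be its $\frac14$-Lipschitz extension from this set to $\mathbb R^{Rd}$ [21]. If $|a'|\le\frac12$, put
$$f(x)=\langle a',\Pi x\rangle+\tilde H(W\Pi x),$$
and otherwise put $f=0$. Then $f$ is 1-Lipschitz and $|f|\le1$. In the first case,
$$\partial_{1/2}f(0)\subseteq a'+(\ker W)^\perp. \tag{5.4}$$
Let $\hat f(x)$ be the answer of the experiment if this is within $\tau$ of $f(x)$, and let $\hat f(x)=f(x)$ otherwise. The run on $\hat f$ coincides with the experiment provided that, in the experiment,
$$|a'|\le\tfrac12,\qquad\max_{j\ge1}\sigma|e_{x_j}|\le\tau/4,\qquad\max_{j\ge1}M(Wx_j;\zeta)\le\Lambda. \tag{5.5}$$

By Chebyshev's inequality, each of the first two conditions fails with probability at most $1/400$. Here we use that $e_{x_j}$ is independent of the past when $x_j$ is first requested. For the third condition, we claim that
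$$\mathbb E\max_jM(Wx_j;\zeta)\le C\sqrt{b\,\omega\ln n}. \tag{5.6}$$
By Proposition 5.1, for fixed $y$ the function $M(y;\cdot)$ is $C\sqrt{B/R}$-Lipschitz and has mean at most $C\sqrt{B\ln B}$. If the points $x_j$ are independent of $\zeta$, Gaussian concentration bounds the expected maximum by $C\sqrt{b\ln n}$. This proves (5.6) in the nonadaptive case.

In the adaptive case, let $\zeta''$ be an independent copy of $\zeta$ and put $\zeta'=(I-P)\zeta+P\zeta''$. Then $\zeta'$ is standard Gaussian and independent of the transcript, and $\mathbb E|\zeta-\zeta'|^2\le2N$. So the expected maximum is at most $C\sqrt{b\ln n}+C\sqrt{BN/R}$. By the last bound of Proposition 5.1, it is also at most $CB$. Together these prove (5.6). For large $C_1$, Markov's inequality shows that (5.5) fails with probability at most $1/100$.

*The remaining uncertainty.* Fix the transcript, take projections as in (5.3), and put $A=R^{-1}\sum_iP_i$. Since $\operatorname{tr}(I-A)\le n/8$, the eigenvectors of $A$ with eigenvalues at least $\frac12$ span a space $E_0$ of dimension at least $3n/4$. Hence $E=E_0\cap\ker W$ has dimension at least $n/2$.

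Let $z$ be uniform on the unit sphere of $E$, and let $w\in E_0$ solve $Aw=z$. By (5.3), for each $i$ the numbers $\langle P_iw,x_j\rangle/(40\sqrt n)$ are $\lambda$-Lipschitz data at the points $W_ix_j$, where
$$\lambda=t^{-1}\max_o|\langle w,o\rangle| .$$
Here $o$ runs over the at most $n^5$ unit vectors in the directions of the nonzero vectors $P_i(x_j-x_l)$, and $\lambda=0$ if there are none. The map $z\mapsto w$ has norm at most 2, so $\mathbb E_z\lambda^2\le C\ln n/(t^2n)$.

Apply Proposition 5.2 for each $i$, and multiply the resulting coefficient vectors by $-4\Lambda/\sqrt R$. We obtain $\tilde Z=(\tilde Z^1,\dots,\tilde Z^R)$ with $|\tilde Z|^2\le C\Lambda^2N\lambda^2$. The function $H$ formed from $\tilde Z$ satisfies
$$\Big|H(Wx_j)+\frac{\langle z,x_j\rangle}{40\sqrt n}\Big|\le C\lambda r_B\le C\lambda\sigma\qquad\text{for all }j.$$
The remainder is cancelled by a vector $\tilde e$ with $|\tilde e|^2\le CN\lambda^2$. Thus $(z,\tilde Z,\tilde e)\in\mathcal N$. Projecting $(z,0,0)$ onto this vector gives
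$$|(I-P)(z,0,0)|^2\ge(1+C\Lambda^2N\lambda^2)^{-1}.$$
The left side is the conditional variance of $\langle a,z\rangle$. Let $\Pi_E$ be the projection onto $E$. Averaging over $z$ and using Jensen's inequality, we find that the conditional covariance of $\Pi_Ea'$ has trace at least
$$\frac{\dim E}{1600n}\Big(1+\frac{C\Lambda^2N\ln n}{t^2n}\Big)^{-1}\ge c\,n^{-2\alpha}\frac n{Nb\,\omega}. \tag{5.7}$$

Given the transcript, the vector $\xi=\Pi_E(u-a')$ is Gaussian, so $\mathbb E|\xi|^4\le3(\mathbb E|\xi|^2)^2$. By the Paley–Zygmund inequality, $|\xi|^2$ is at least half the right side of (5.7) with probability at least $1/12$. When (5.5) holds, (5.4) gives $\operatorname{dist}(u,\partial_{1/2}f(0))\ge|\xi|$. The asserted bound therefore holds with probability at least $\frac12(\frac1{12}-\frac1{100})>\frac1{30}$. □

The two consequences listed in Section 1 follow. Let $\varepsilon=n^{-s}$ with $0<s\le\frac12$, and consider a method whose error is at most $\varepsilon L$ with probability greater than $29/30$. Increasing $N$ or $b$ only helps the method, so we may assume $N>n$ and $b\ge\log_2N$. Then either $Nb>cn^2\ge cn\varepsilon^{-2}$, or Theorem 5.4 gives $Nb\,\omega\ge c^2n^{1-2\alpha}\varepsilon^{-2}$. If $N=O(n)$, then $\omega$ is bounded. If $b$ is polylogarithmic, then so is $\omega$. Since $\alpha$ is arbitrary, both claims follow. By (4.4), this also rules out polylogarithmic precision in Theorem 4.5, already for $T=1$.

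## 6. Conclusions

We constructed, for any Lipschitz function and any fixed number of queries, a random smooth surrogate whose gradients are approximate Goldstein subgradients. With high probability it is evaluated exactly, at adaptively chosen points, from $n+1$ values of polynomial precision per point. This gives derivative-free versions of all local oracle algorithms whose guarantees depend only on Lipschitz continuity and tolerate the perturbation (4.4). For a single subgradient, we obtained the error $O(L\sqrt{n/(Nb)})$. In the range (5.2), we showed this rate to be optimal up to an arbitrarily small power of $n$ for nonadaptive methods, and at both ends of the trade-off for adaptive ones. Between these ends, the adaptive bounds still differ by a further factor $\min\{N/n,b\}^{1/2}$. The best dependence of the precision in Theorem 4.5 on $n$ and $T$ also remains open.
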